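\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\K{\mathcal{K}}
\def\N{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{corollary}{\indent Corollary}
\begin{document}

\title{On (Partial) Supermodularity of\\ Average Control Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average control energy is not always a supermodular function of the set of actuated variables. We determine exactly which of the supermodular inequalities nevertheless hold for every stable system. Apart from trivial cases, they are those in which the two sets cover all the variables. For symmetric systems there is exactly one more family, in which the two sets share a single variable. As a consequence, the smallest counterexample has dimension four, and the smallest symmetric one has dimension five. We also find all linear inequalities, valid in every dimension, among the energy costs of actuator failures.
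\end{abstract}

\section{Introduction}

This paper asks how much of the law of diminishing returns holds in actuator selection. Choosing a set $S$ of variables of a stable system $\dot x = Ax$ and giving each of them its own input produces
\begin{equation}\label{sys}
\dot x = Ax + \sum_{i \in S} e_i u_i .
\end{equation}
A common measure of the quality of $S$ is the trace $\E(S)$ of the inverse controllability Gramian of Eq.~(\ref{sys}). It is proportional to the mean energy needed to reach a random unit vector. Diminishing returns, or supermodularity, would mean that
\begin{equation}\label{smod}
\E(S) + \E(T) \leq \E(S \cap T) + \E(S \cup T)
\end{equation}
for all sets $S$ and $T$.

Versions of this property were claimed in \cite{scl} and \cite{trpj}. Olshevsky \cite{ol} refuted them with a symmetric system of dimension six, and remarked that his construction can be brought down to dimension five. Another counterexample was given in the correction \cite{corr}. Later work on greedy algorithms replaced Eq.~(\ref{smod}) by approximate versions whose constants depend on the system \cite{sk, gksk}. For the related static problem of inverting principal submatrices, supermodularity can be recovered by imposing sign conditions on the matrix \cite{fg, jst}.

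We take a different route and put the conditions on the sets. In the six-dimensional example of \cite{ol}, the inequality fails for $S = \{1,2,3,4\}$ and $T = \{1,2,5\}$. These sets have two variables in common, and the sixth variable belongs to neither. Both features look like accidents of the construction. Are they? More generally, for which pairs $S,T$ is Eq.~(\ref{smod}) true after all?

We answer this question completely, and it turns out that neither feature is an accident. Eq.~(\ref{smod}) holds for every stable system if no variable is left out of $S \cup T$. It holds for every stable symmetric system if $S \cap T$ is a single variable. In all other nontrivial cases it fails, and by as much as a positive nonincreasing function allows. In particular, the dimension five mentioned in \cite{ol} is optimal for symmetric systems, while without symmetry the optimal dimension is four. We then go beyond pairs and describe, up to boundary points, all the functions that arise as the cost of losing actuators in a fully actuated system.

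Section \ref{sec:def} collects the definitions. Section \ref{sec:main} states and proves the results, and Section \ref{sec:concl} lists some questions that remain.

\subsection{Notation}

We write $[n] = \{1,\ldots,n\}$. The standard basis vectors are $e_i$, the identity matrix is $I_n$, and the all-ones vector is $1_n$. The transpose and conjugate transpose of $M$ are $M'$ and $M^*$. For an index set $J$, $M[J]$ is the principal submatrix and $x[J]$ the subvector on $J$, while $M(J)$ consists of the columns of $M$ indexed by $J$. The empty matrix has determinant one. A real matrix is strictly stable if its spectrum lies in the open left half-plane, and normal if it commutes with its transpose.

\section{Basic definitions}\label{sec:def}

\subsection{Average control energy}

As in the theorems of \cite{ol}, the time horizon is infinite throughout. For a strictly stable $A \in \R^{n \times n}$ and $B \in \R^{n \times m}$, the controllability Gramian
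\[ W(A,B) = \int_0^\infty e^{At} BB' e^{A't}\, dt \]
is the unique solution of
\begin{equation}\label{lyap} AW + WA' + BB' = 0. \end{equation}
It is continuous in $(A,B)$ and is the sum of the Gramians of the columns of $B$. Its range is the controllable subspace. For invertible $P$ and $c>0$,
\begin{equation}\label{change} W(cPAP^{-1}, PB) = c^{-1} P\, W(A,B)\, P'. \end{equation}
For $S \subset [m]$ we set
\[ \E(A,B,S) = \tr \left[ W(A,B(S))^{-1} \right], \]
with the value $+\infty$ if the Gramian is singular. This is $n$ times the average control energy of \cite{ol}; the factor plays no role and we drop it. The system of Eq.~(\ref{sys}) is the case $B = I_n$, in which we write $\E(A,S)$, or just $\E(S)$.

\subsection{Set functions}

Energy is a nonincreasing function of $S$. Thus if $\E(S \cap T)$ is finite, so are all the terms of Eq.~(\ref{smod}). If it is infinite, we regard Eq.~(\ref{smod}) as satisfied. We call $\E$ supermodular if Eq.~(\ref{smod}) holds for all pairs, which is equivalent to the definition in \cite{ol}.

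The inequality is automatic when the sets are nested, and also when they are disjoint, since $\E(\emptyset) = +\infty$. We therefore call the pair $S,T$ \emph{nontrivial} if $S \cap T$, $S \setminus T$ and $T \setminus S$ are all nonempty.

\section{Supermodularity Survives in Exactly Two Cases}\label{sec:main}

Our main result is the following classification.

\begin{theorem}\label{main}
Let $S,T \subset [n]$ be a nontrivial pair.
\begin{enumerate}
\item Eq.~(\ref{smod}) holds for all strictly stable $A \in \R^{n \times n}$ if and only if $S \cup T = [n]$.
\item Eq.~(\ref{smod}) holds for all strictly stable symmetric $A \in \R^{n \times n}$ if and only if $S \cup T = [n]$ or $|S \cap T| = 1$. The same is true with ``normal'' in place of ``symmetric.''
\end{enumerate}
\end{theorem}

The ``if'' statements are contained in Theorems \ref{cover} and \ref{single} below, and the ``only if'' statements in Theorem \ref{counter}. We first note what this says about the size of counterexamples.

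\begin{corollary}
The function $\E(A,\cdot)$ is supermodular for every strictly stable $A \in \R^{n \times n}$ if and only if $n \leq 3$. It is supermodular for every strictly stable symmetric $A \in \R^{n \times n}$ if and only if $n \leq 4$.
\end{corollary}

\begin{proof}
A nontrivial pair has $|S \cup T| \geq |S \cap T| + 2 \geq 3$. So it covers $[n]$ if $n \leq 3$, and if $n = 4$ it either covers $[n]$ or has $|S \cap T| = 1$. For the converses, use the pair $\{1,2\}, \{1,3\}$ when $n \geq 4$ and the pair $\{1,2,3\}, \{1,2,4\}$ when $n \geq 5$.
\end{proof}

\subsection{Supermodularity for sets that cover all variables}

This is the easy case. It rests on the classical identity $\tr (B' W(A,B)^{-1} B) = -2 \tr A$, familiar from minimum-energy stabilization. For a set $R$ of \emph{unactuated} variables with $\E([n] \setminus R)$ finite, define
\begin{align*}
h_A(R) &= \E(A,[n] \setminus R) - \E(A,[n]), \\
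p_j(R) &= e_j'\, W(A, I_n([n] \setminus R))^{-1} e_j .
\end{align*}
Thus $h_A(R)$ is the cost of losing the actuators in $R$.

\begin{theorem}\label{cover}
Let $A$ be strictly stable and $\E([n] \setminus R)$ finite. Then
\begin{equation}\label{shares} h_A(R) = \sum_{j \in R} p_j(R), \end{equation}
and $0 < p_j(R_1) \leq p_j(R)$ for $R_1 \subset R$. Consequently, Eq.~(\ref{smod}) holds whenever $S \cup T = [n]$.
\end{theorem}

\begin{proof}
Multiply Eq.~(\ref{lyap}) for $B = I_n([n] \setminus R)$ by $W^{-1}$ and take the trace. This gives $\sum_{j \notin R} p_j(R) = -2 \tr A$. In particular $\E([n]) = -2\tr A$, and Eq.~(\ref{shares}) follows. The monotonicity of $p_j$ holds because inversion reverses the order of positive definite matrices.

Now let $S \cup T = [n]$, with $\E(S \cap T)$ finite. The complements $R_1, R_2$ of $S,T$ are disjoint, and their union $R$ is the complement of $S \cap T$. Hence
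\[ h_A(R) = \sum_{j \in R_1} p_j(R) + \sum_{j \in R_2} p_j(R) \geq h_A(R_1) + h_A(R_2), \]
which is Eq.~(\ref{smod}).
\end{proof}

\subsection{Supermodularity for sets that share one actuator}

In the second case the input matrix can be arbitrary, and a stronger, multiplicative inequality holds for each mode separately.

\begin{theorem}\label{single}
Let $A \in \R^{n \times n}$ be strictly stable and normal, with orthonormal eigenvectors $v_1,\ldots,v_n \in \mathbb{C}^n$, and let $B \in \R^{n \times m}$. Suppose that $S,T \subset [m]$ satisfy $S \cap T = \{s\}$ and that $\E(A,B,\{s\})$ is finite. Then for each $a \in [n]$, the function $q_a(Z) = v_a^*\, W(A,B(Z))^{-1} v_a$ satisfies
\begin{equation}\label{logsmod} q_a(S)\, q_a(T) \leq q_a(S \cap T)\, q_a(S \cup T). \end{equation}
Consequently, $\E(A,B,\cdot)$ satisfies Eq.~(\ref{smod}) for the pair $S,T$.
\end{theorem}

The proof uses two facts about determinants. The first is Koteljanskii's inequality \cite[Sec.~7.8]{hj}: if $\Gamma$ is Hermitian positive definite, then $f(J) = \log \det \Gamma[J]$ satisfies
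\begin{equation}\label{kot} f(J_1) + f(J_2) \geq f(J_1 \cup J_2) + f(J_1 \cap J_2). \end{equation}
The second is the following identity. We explain the idea behind it after the proof of the theorem.

\begin{lemma}\label{cauchy}
Let $\mu_1,\ldots,\mu_n$ have positive real parts, and suppose the Cauchy matrix $C_{ab} = 1/(\mu_a + \bar\mu_b)$ is positive definite. Let $\Delta_i$, $i \in X$, be diagonal $n \times n$ matrices. Put
\[ V = C + \sum_{i \in X} \Delta_i C \Delta_i^*, \qquad \Gamma = \left( \delta_{ij} C + \Delta_i C \Delta_j^* \right)_{i,j \in X}, \]
where $\Gamma$ is a block matrix and $\delta_{ij}$ is the Kronecker delta. Then $\det \Gamma = (\det C)^{|X|-1} \det V$.
\end{lemma}

\begin{proof}
We start from the known fact that $C^{-1}$ is a diagonal rescaling of $C'$ \cite{sch}, which can be seen as follows. With $M = \diag(\mu_1,\ldots,\mu_n)$ we have $MC + CM^* = 1_n 1_n'$. Multiplying on both sides by $C^{-1}$ gives $C^{-1}M + M^*C^{-1} = \sigma\sigma^*$, where $\sigma = C^{-1}1_n$. Entry by entry, this says that
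\[ C^{-1} = D\, C' D^*, \qquad D = \diag(\sigma). \]
In particular $|\det D|^2 = (\det C)^{-2}$. Since diagonal matrices commute,
\[ C^{-1} + \sum_{i \in X} \Delta_i^* C^{-1} \Delta_i = D\, V' D^*. \]
Let $\Delta$ be the block column with blocks $\Delta_i$, so that $\Gamma = I \otimes C + \Delta C \Delta^*$. Using $\det(I+PQ) = \det(I+QP)$, we obtain
\begin{align*}
\det \Gamma &= (\det C)^{|X|} \det \Big( I_n + C \sum_{i \in X} \Delta_i^* C^{-1} \Delta_i \Big) \\
&= (\det C)^{|X|+1} \det (D\, V' D^*) \\
&= (\det C)^{|X|-1} \det V. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
Let $U$ be the unitary matrix with columns $v_a$, and write $Av_a = -\mu_a v_a$. For the $i$th column $b_i$ of $B$, set $D_i = \diag(U^*b_i)$. Integrating the definition of the Gramian gives
\[ U^* W(A,b_i)\, U = D_i C D_i^*, \]
with $C$ as in Lemma \ref{cauchy}. Because $W(A,b_s)$ is positive definite, $D_s$ is invertible and $C$ is positive definite. Put $\Delta_i = D_i D_s^{-1}$. For $X \subset [m] \setminus \{s\}$, let $V_X$ be the matrix $V$ of the lemma. Then
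\[ U^* W(A,B(\{s\} \cup X))\, U = D_s V_X D_s^*. \]
Fix $a$ and let $J = [n] \setminus \{a\}$. By Cramer's rule,
\[ q_a(\{s\} \cup X) = \frac{1}{|v_a^* b_s|^2} \cdot \frac{\det V_X[J]}{\det V_X}. \]

Let $\Gamma$ be the block matrix of the lemma formed from all $i \neq s$. It is positive definite, and its rows are indexed by pairs (actuator, mode). Let $f$ be the logarithm of its principal minors. We apply the lemma to $X$ twice, first with all the modes and then with the modes in $J$. The second application is legitimate because $C[J]$ is again a positive definite Cauchy matrix, and because the $\Delta_i$ are diagonal, so that the two matrices of the lemma become $V_X[J]$ and $\Gamma[X \times J]$. The result is
\begin{equation}\label{logq}
\log q_a(\{s\} \cup X) = f(X \times J) - f(X \times [n]) + \alpha |X| + \beta,
\end{equation}
where $\alpha$ and $\beta$ do not depend on $X$.

Now take $X = S \setminus \{s\}$ and $Y = T \setminus \{s\}$, which are disjoint. Write $X_1 = X \times J$ and $X_2 = X \times [n]$, and define $Y_1, Y_2$ in the same way. On substituting Eq.~(\ref{logq}) into Eq.~(\ref{logsmod}), the terms with $\alpha$ and $\beta$ cancel, and what we must prove is
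\begin{multline}\label{mi}
f(X_1) + f(Y_1) - f(X_1 \cup Y_1) \\ \leq f(X_2) + f(Y_2) - f(X_2 \cup Y_2).
\end{multline}
This is the sum of two instances of Eq.~(\ref{kot}), namely
\begin{align*}
f(X_2) + f(X_1 \cup Y_1) &\geq f(X_2 \cup Y_1) + f(X_1), \\
f(X_2 \cup Y_1) + f(Y_2) &\geq f(X_2 \cup Y_2) + f(Y_1).
\end{align*}
Thus Eq.~(\ref{logsmod}) holds.

Finally, write $q_0 = q_a(\{s\})$. By Eq.~(\ref{logsmod}) and the monotonicity of $q_a$,
\begin{multline*}
q_0 + q_a(S \cup T) - q_a(S) - q_a(T) \\ \geq \frac{(q_0 - q_a(S))(q_0 - q_a(T))}{q_0} \geq 0.
\end{multline*}
Summing over $a$ gives Eq.~(\ref{smod}), since $\E = \sum_a q_a$.
\end{proof}

\subsection{Motivation for the proof of Theorem \ref{single}}

The log-determinant of the Gramian is submodular \cite{scl}, and $\log q_a$ is a difference of two such functions. By itself this gives no information about Eq.~(\ref{logsmod}). What is needed is a way to compare the system with and without the mode $a$.

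Lemma \ref{cauchy} supplies this comparison by turning the problem into one about Gaussian observations. Let $\xi$ and $\nu_i$ be independent complex Gaussian vectors with covariance $C$, and let actuator $i$ ``observe'' $\Delta_i \xi + \nu_i$. The joint covariance of the observations is $\Gamma$. The right-hand side of Eq.~(\ref{mi}) is the mutual information between the observations of $X$ and those of $Y$. The left-hand side is the same quantity after everyone discards coordinate $a$. So Eq.~(\ref{mi}) is an instance of the data processing inequality.

A single shared actuator is what makes every other Gramian a diagonal rescaling of the shared one. Normality is what makes the trace a sum of energies of eigenvectors. We show next that neither hypothesis can be dropped.

\subsection{(Non)supermodularity for all other pairs}

\begin{theorem}\label{counter}
Let $S,T \subset [n]$ be a nontrivial pair with $S \cup T \neq [n]$, and let $\epsilon > 0$. There is a strictly stable $A \in \R^{n \times n}$ such that $\E$ is finite on all nonempty sets and
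\begin{equation}\label{worst}
\frac{\min\{\E(S), \E(T)\}}{\E(S \cap T)} > 1 - \epsilon, \qquad \frac{\E(S \cup T)}{\E(S \cap T)} < \epsilon.
\end{equation}
If $|S \cap T| \geq 2$, then $A$ can be taken to be symmetric.
\end{theorem}

For $\epsilon \leq 1/3$ this violates Eq.~(\ref{smod}). It says that each of $S \setminus T$ and $T \setminus S$ is almost useless alone, while together they remove almost all of the energy. The idea of planting a two-dimensional example as the fast part of a larger system is taken from \cite{ol}.

\begin{proof}
Choose $s \in S \cap T$, $x \in S \setminus T$, $y \in T \setminus S$ and $z \notin S \cup T$. Let $r > 1$ be a large parameter.

\emph{Step 1: two-dimensional examples.} We construct a strictly stable $F \in \R^{2 \times 2}$ and a matrix $G_0 \in \R^{2 \times n}$ for which the Gramians $W_Z = W(F,G_0(Z))$ are
\begin{align*}
W_{S \cap T} &= \diag(1,r^2), \\
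W_S &= W_{S \cap T} + w_+ w_+', \\
W_T &= W_{S \cap T} + w_- w_-', \\
W_{S \cup T} &= W_{S \cap T} + w_+ w_+' + w_- w_-',
\end{align*}
where $w_\pm = (\pm r, r^3)'$. The columns $g_i$ of $G_0$ are zero unless stated otherwise.

If $S \cap T$ contains a second element $\hat s$, take $F = -I_2/2$, so that $W(F,g) = gg'$ for every vector $g$. Set $g_s = (1,0)'$, $g_{\hat s} = (0,r)'$, $g_x = w_+$ and $g_y = w_-$.

If $S \cap T = \{s\}$, take
\[ F = \begin{pmatrix} -\frac12 & \frac{1}{r(1+r^2)} \\[2pt] \frac{r^3}{1+r^2} & -\frac12 \end{pmatrix}, \qquad g_s = \begin{pmatrix} 1 \\ -r \end{pmatrix}. \]
Then $Fw_\pm = -\lambda_\pm w_\pm$ with $\lambda_\pm = \frac12 \mp \frac{r}{1+r^2} > 0$, so $F$ is strictly stable. Substitution into Eq.~(\ref{lyap}) shows that $W(F,g_s) = \diag(1,r^2)$. The eigenvectors $g_x = \sqrt{2\lambda_+}\, w_+$ and $g_y = \sqrt{2\lambda_-}\, w_-$ have Gramians $w_+w_+'$ and $w_-w_-'$.

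In both cases,
\begin{align*}
\tr W_{S \cap T}^{-1} &= 1 + r^{-2}, \\
\tr W_S^{-1} = \tr W_T^{-1} &= \frac{1 + 2r^2 + r^6}{r^2 + r^4 + r^6}, \\
\tr W_{S \cup T}^{-1} &= \frac{1}{1+2r^2} + \frac{1}{r^2 + 2r^6}.
\end{align*}
As $r \to \infty$ these tend to $1$, $1$ and $0$. Fix $r$ so large that they satisfy Eq.~(\ref{worst}) and that $\|g_s\|_2 < \|g_x\|_2$.

\emph{Step 2: an orthogonal input matrix.} Let $c^2$ be the largest eigenvalue of $G_0G_0'$. The matrix $c^2 I_2 - G_0G_0'$ is positive semidefinite of rank at most one, so it equals $gg'$ for some vector $g$. Replace the zero column $z$ of $G_0$ by $g$ and divide the whole matrix by $c$. The resulting matrix $G$ has orthonormal rows. As $z$ lies in none of our four sets, $W(F,G(Z)) = c^{-2}W_Z$ for each of them.

Append $n-2$ rows $G_1$ below $G$ to form an orthogonal matrix $Q$. Since $\|Ge_s\|_2 < \|Ge_x\|_2 \leq 1$, the vector $G_1e_s$ is nonzero. After multiplying $G_1$ on the left by an orthogonal matrix, we may assume that $G_1e_s$ has no zero entry. With $F_1 = -\diag(1,\ldots,n-2)$, the pair $(F_1,G_1e_s)$ is then controllable.

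\emph{Step 3: separating the time scales.} Let
\[ A_K = Q' \diag(KF,F_1)\, Q, \]
which is strictly stable for $K>0$, and symmetric if $F$ is. Let $Z$ be one of the four sets. By Eq.~(\ref{change}), $W(A_K,I_n(Z))$ is orthogonally similar to
\[ \widetilde W = \begin{pmatrix} K^{-1}c^{-2}W_Z & W_{12} \\ W_{12}' & W_{22} \end{pmatrix}. \]
Here $W_{22} = W(F_1,G_1(Z))$ does not depend on $K$, and it is positive definite because $s \in Z$. The block $W_{12}$ solves
\[ KFW_{12} + W_{12}F_1 + G(Z)G_1(Z)' = 0, \]
so it is $O(1/K)$. With $D = \diag(\sqrt{K} I_2, I_{n-2})$, we therefore have $D\widetilde W D \to \diag(c^{-2}W_Z, W_{22})$ as $K \to \infty$. Since $\widetilde W^{-1} = D(D\widetilde W D)^{-1}D$,
\[ \lim_{K \to \infty} K^{-1} \E(A_K,Z) = c^2 \tr W_Z^{-1}. \]
Hence $A_K$ satisfies Eq.~(\ref{worst}) for large $K$.

It remains to make all energies finite. For each $i$, the polynomial $\det(e_i, Ae_i, \ldots, A^{n-1}e_i)$ does not vanish identically, even on symmetric matrices: take the adjacency matrix of a path with endpoint $i$. So an arbitrarily small perturbation of $A_K$, symmetric if $A_K$ is, is controllable from every single variable. Strict stability and Eq.~(\ref{worst}) persist by continuity.
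\end{proof}

Together with Theorems \ref{cover} and \ref{single}, this completes the proof of Theorem \ref{main}.

\smallskip

\noindent {\bf Remark:} For general input matrices, Step 1 gives a counterexample with three columns, and one with four columns and symmetric dynamics. Both numbers are optimal. With two columns there is no nontrivial pair, and with three columns Theorem \ref{single} covers every nontrivial pair when the dynamics are symmetric.

\smallskip

\noindent {\bf Remark:} Here is a four-dimensional counterexample that can be checked by hand. It is a positive system whose graph is $2 \leftarrow 1 \rightarrow 4 \rightarrow 3$. Let
\[ A = \begin{pmatrix} -2 & 0 & 0 & 0 \\ 18 & -1 & 0 & 0 \\ 0 & 0 & -3 & 50 \\ 1 & 0 & 0 & -2 \end{pmatrix}, \]
\[ P = \begin{pmatrix} 16 & -2 & 6 & -60 \\ -2 & 2 & -3 & -10 \\ 6 & -3 & 6 & -12 \\ -60 & -10 & -12 & 600 \end{pmatrix}. \]
Then $\det P = 768$ and $PA + A'P + Pe_1e_1'P = 0$, so $W(A,e_1) = P^{-1}$. Also $W(A,e_2) = e_2e_2'/2$ and $W(A,e_3) = e_3e_3'/6$. The Woodbury formula now gives
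\begin{align*}
\E(\{1\}) - \E(\{1,3\}) &= 624 - 605.25 = 18.75, \\
\E(\{1,2\}) - \E(\{1,2,3\}) &= 594.75 - 552 = 42.75.
\end{align*}
Actuating the third variable is worth more than twice as much once the second has been actuated.

\subsection{All linear inequalities for actuator failures}

Theorem \ref{cover} implies more than inequalities between pairs. For example, it gives
\[ h_A(\{1,2\}) + h_A(\{1,3\}) + h_A(\{2,3\}) \leq 2h_A(\{1,2,3\}). \]
Our last result shows that, if the dimension is unrestricted, there are no linear inequalities other than those that follow from it.

Fix $m$. Let $\K_m$ be the set of real functions $h$ on the nonempty subsets of $[m]$ that can be written as $h(R) = \sum_{j \in R} p_j(R)$ for some \emph{shares} satisfying
\[ 0 \leq p_j(R_1) \leq p_j(R_2) \quad \text{for } j \in R_1 \subset R_2. \]
This is a polyhedral cone in $\R^{2^m-1}$. In cooperative game theory such shares are called a population monotonic allocation scheme. They were introduced by Sprumont \cite{spr}, and the inequalities describing the games that have one were found in \cite{nr}.

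Call $h$ \emph{attainable} if, for some $n > m$ and some strictly stable $A \in \R^{n \times n}$, we have $h(R) = h_A(R)$ for all nonempty $R \subset [m]$. In other words, the first $m$ actuators of a fully actuated system may fail, and $h$ records the cost.

\begin{theorem}\label{cone}
Every attainable function lies in $\K_m$, and every interior point of $\K_m$ is attainable. The closure of the set of attainable functions is $\K_m$.
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{cover}. For the others, we realize every function near $h$ approximately and then remove the error by a fixed point argument.

\emph{Step 1: room to perturb.} Suppose $h(R) = h_0(R) + 2\tau|R|^2$ with $h_0 \in \K_m$ and $\tau > 0$. Every interior point has this form. Adding $2\tau|R|$ to the shares of $h_0$ gives shares $p_j(R) \geq 2\tau$ for $h$, which grow by at least $2\tau$ whenever $R$ is enlarged. Let $\mathcal{Q}$ be the cube of functions $v$ with $\max_R |v(R) - h(R)| \leq \tau$. For $v \in \mathcal{Q}$, the numbers
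\[ p_j^v(R) = p_j(R) + \frac{v(R) - h(R)}{|R|} \]
are shares for $v$. They are at least $\tau$ and are continuous in $v$. In particular $h$ is an interior point, so $\K_m$ is the closure of its interior. It remains to attain $h$.

\emph{Step 2: a matrix that stores the shares.} Let $\N$ be the set of pairs $(j,L)$ with $j \in L \subset [m]$, let $N = |\N|$, and let $\N_R = \{(j,L) \in \N : L \subset R\}$. Define a matrix $H = H(v)$ indexed by $\N$. It is block diagonal, with one block for each $j$, whose $(L_1,L_2)$ entry is
\[ \min\left\{ \frac{1}{p_j^v(L_1)}, \frac{1}{p_j^v(L_2)} \right\} + \epsilon\, \delta_{L_1L_2}. \]
For nonnegative numbers $t_k$, the matrix $(\min\{t_k,t_l\})$ is the Gram matrix of the indicator functions of the intervals $[0,t_k]$. Hence $H \succeq \epsilon I_N$.

Let $x_j \in \R^{\N}$ be the indicator vector of the $j$th block. For $j \in R$,
\[ x_j[\N_R]'\, H[\N_R]^{-1} x_j[\N_R] = \frac{1}{\min_w w'Hw}, \]
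where $w$ ranges over the vectors that are supported on the part of the $j$th block lying in $\N_R$ and whose entries sum to one. We claim that the minimum lies in $[\theta, \theta + \epsilon]$, where $\theta = 1/p_j^v(R)$. For the upper bound, take the basis vector at $(j,R)$. For the lower bound, note that $1/p_j^v(L) \geq \theta$ when $L \subset R$. Subtracting $\theta$ from every entry of this part of the block therefore leaves a positive semidefinite matrix, by the same Gram matrix argument.

Let $y_j$ be the indicator vector of $\{(i,L) \in \N : j \in L\}$, and put $c_j = x_j + \eta y_j$. By the claim and the compactness of $\mathcal{Q}$, we can fix $\epsilon > 0$ and then $\eta > 0$ so small that
\begin{equation}\label{approx}
\Big| \sum_{j \in R} c_j[\N_R]'\, H[\N_R]^{-1} c_j[\N_R] - v(R) \Big| < \tau
\end{equation}
for all $R$ and all $v \in \mathcal{Q}$. The vector $c_j$ has the same support as $y_j$. The matrix $B_0$ with columns $c_1,\ldots,c_m$ has rank $m$, since its row $(j,\{j\})$ is a nonzero multiple of $e_j'$.

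\emph{Step 3: the system.} Let $F = -I_N - \delta \diag(1,\ldots,N)$, with $\delta > 0$ so small that $-(FH+HF)$ is positive definite for all $v \in \mathcal{Q}$. Let $G$ be the positive definite square root of this matrix, so that $W(F,G) = H$. With $n = N+m$ and positive parameters $K$ and $\Lambda$, define
\[ \widetilde A = \begin{pmatrix} F & 0 \\ 0 & -KI_m \end{pmatrix}, \qquad \widetilde B = \begin{pmatrix} \Lambda B_0 & G \\ 0 & B_0'G \end{pmatrix}. \]
The square matrix $\widetilde B$ is invertible. Indeed, if it annihilates $(u,w)$, then $Gw = -\Lambda B_0u$ and $B_0'Gw = 0$. Thus $B_0'B_0u = 0$, so $u=0$ and $w=0$. Our system is the strictly stable matrix
\[ A(v) = \Lambda^{-2} \widetilde B^{-1} \widetilde A \widetilde B. \]

For $R \subset [m]$, the Gramian $W(\widetilde A, \widetilde B([n] \setminus R))$ has diagonal blocks $H + \Lambda^2V_R$ and $B_0'G^2B_0/(2K)$, where
\[ V_R = \sum_{i \in [m] \setminus R} W(F,c_i). \]
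Its off-diagonal block is $(KI_N - F)^{-1}G^2B_0$. The Schur complement of the second diagonal block is therefore $H_K + \Lambda^2V_R$, where $H_K = H + O(1/K)$ uniformly in $v$, and $H_K$ depends on neither $\Lambda$ nor $R$. Fix $K$ so large that, for all $v \in \mathcal{Q}$, the matrix $H_K$ is positive definite and Eq.~(\ref{approx}) holds with $H_K$ in place of $H$. Then all the energies involved are finite, and Eqs.~(\ref{change}) and (\ref{shares}) give
\begin{equation}\label{hformula}
h_{A(v)}(R) = \sum_{j \in R} c_j' (H_K + \Lambda^2V_R)^{-1} c_j .
\end{equation}

Since $F$ is diagonal with distinct entries, the range of $W(F,c_i)$ is spanned by the basis vectors in the support of $c_i$. The supports of the $c_i$ with $i \notin R$ together make up $\N \setminus \N_R$. So $V_R$ is positive definite on $\N \setminus \N_R$ and zero elsewhere. By block inversion, as $\Lambda \to \infty$ the inverse in Eq.~(\ref{hformula}) tends to $H_K[\N_R]^{-1}$ bordered by zeros, uniformly in $v$. We can therefore fix $\Lambda$ so that
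\[ |h_{A(v)}(R) - v(R)| \leq \tau \quad \text{for all } R \text{ and all } v \in \mathcal{Q}. \]

\emph{Step 4: removing the error.} The map $v \mapsto h + v - h_{A(v)}$ is continuous, and by the last inequality it takes $\mathcal{Q}$ into itself. By Brouwer's theorem it has a fixed point $v$, and there $h_{A(v)} = h$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined which supermodular inequalities average control energy always satisfies. They sit at the two ends of the lattice of actuator sets: at the top for all stable systems, and also just above the bottom for normal ones. Everywhere else they can fail by the largest possible margin. This settles the smallest dimension of a counterexample, both with and without symmetry.

Two questions remain. First, both of our positive results use the infinite horizon, through Eq.~(\ref{lyap}) and the Cauchy form of the Gramian, and we do not know the classification for a finite horizon. Second, the systems constructed in Theorem \ref{cone} are not symmetric in general. It would be interesting to know which failure costs symmetric systems can attain.

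\end{document}
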